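# Layered lenses in Minkowski space approach the exact limit for hiding bottleneck units in uncongested boarding queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many slow passengers a lens in Minkowski space can hide in an airplane boarding queue. The passengers are infinitely thin, their queue and row positions are independent and uniform, and their number tends to infinity. If slow passengers take $T$ times as long as fast ones to clear the aisle, the supremum of the slow fraction that leaves the leading-order boarding time unchanged is $1-\sqrt{1-1/T}$. For every $T>1$, this disproves the conjecture of Bachmat, Erland, Frette and Kaupužs that their lens has the least possible area. The bound is approached by explicit layered lenses that refocus all free-falling particles from the source. In the same model we obtain the optimal asymptotic boarding time, in closed form for two passenger groups and by a finite-dimensional formula for any finite number of groups.

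---

*Introduction.—* Spacetime geometry is a natural language for systems whose events are ordered by cause and effect. In airplane boarding the events are passengers, the order is blocking, and the duration of the process is a proper time [1,2]. The time a passenger needs to clear the aisle acts as an index of refraction. This picture has been used to show the benefit of letting slow passengers enter first [3–5].

Bachmat, Erland, Frette and Kaupužs [6] (see also [7]) let the placement of slow passengers depend on the row as well as the queue position. They joined a Cartesian oval to a power curve and obtained a lens of fast passengers. Slow passengers outside it have no leading-order effect on the boarding time. They conjectured that this lens has minimal area. The same shape has since been used to focus waves in hyperbolic media [8]. We know of no later work on the conjecture.

In this Letter we solve the placement problem in the setting of [6], with thin, uniformly distributed passengers in the many-passenger limit. For index $T$, the infimum of the lens area is $\sqrt{1-1/T}$, which is always below the conjectured value. For $T=2$, the hidden fraction rises from 26.5% to any value below 29.28…%.

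Our lower bounds adapt the length–area argument of conformal geometry [9]. Graded lenses are classical in optics [10], and imitating a graded medium by thin layers is standard in optimal design [11]. A related Riemannian design problem is studied in [12]. The Cartesian oval in Minkowski space and the scaling parameter $c$ below are taken from [6].

*Boarding process.—* The $N$ passengers are independent uniform points $z=(q,r)$ of the unit square, where $q$ is the queue position and $r$ the row. A *chain* is a sequence of passengers that increases in both coordinates. The boarding time $L_N$ is the largest sum of aisle-clearing times along a chain.

The passengers form groups with clearing times $1=\tau_0<\dots<\tau_n=T$. A *policy* is a Borel field of probability vectors $\pi(z)$. A passenger at $z$ belongs to group $i$ with probability $\pi_i(z)$, independently of the others. The group fractions are $p_i=\int\pi_i\,dq\,dr$, and the local index is $\tau=\sum_i\tau_i\pi_i$. A policy is *sharp* if each $\pi_i$ takes only the values 0 and 1. The lenses of [6] are sharp policies with two groups, and the area of such a lens is its fast fraction.

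Put $t=(q+r)/2$ and $x=(r-q)/2$, so that $ds^2=dq\,dr=dt^2-dx^2$. A causal curve is a Lipschitz graph $x(t)$ with $|x'|\le1$. Define

$$\ell(\tau)=\sup\int\tau\,ds ,$$

where the supremum is over causal curves from the corner $A$ ($q=r=0$) to the corner $B$ ($q=r=1$). A lens is *critical* if $\ell=1$, the value for fast passengers alone.

**Theorem 1.** *Consider two groups with clearing times $1$ and $T>1$. Put $\kappa=\sqrt{1-1/T}$, and for $0<c\le1$ put $\lambda_c=c+(1-c)T$.*

*(a) Every policy with $\ell\le\lambda_c$ has fast fraction at least $\kappa c^2$. Up to null sets, exactly one such policy gives equality, and it is not sharp.*

*(b) There are explicit sharp lenses with $\ell=\lambda_c$ and area arbitrarily close to $\kappa c^2$. In each of them, every time-like ray from $A$ reaches $B$ after finitely many refractions, with proper time $\lambda_c$. Their mean boarding time is at most $(2\lambda_c+o(1))\sqrt N$.*

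*(c) For a slow fraction $0<p<1$,*

$$\lim_{N\to\infty}\ \inf_\pi\frac{\langle L_N\rangle}{2\sqrt N}=\max\left\{1,\;T-(T-1)\sqrt{\frac{1-p}{\kappa}}\right\}.\tag{1}$$

*The infimum may be taken over all policies with this fraction, or over the sharp ones only.*

Note that Eq. (1) allows the policy to depend on $N$.

*Lens construction.—* All our lenses are symmetric under $x\to-x$ and $t\to1-t$, so we describe only the quarter $x\ge0$, $t\le1/2$. Areas in this quarter, measured by $dt\,dx$, are multiplied by 8 to give passenger fractions.

Upper bounds on $\ell$ come from wave fronts. Let $K=\{|x|\le X(t)\}$, where $X$ is concave, vanishes at $t=0,1$, and has slopes in $(-1,1)$. Assume that $\tau=T$ on the border of $K$ and outside it. Let $u$ be continuous on $K$ and locally Lipschitz away from $A,B$, with $du\ge\tau\,ds$ along causal curves in $K$. Then

$$\ell(\tau)\le u(B)-u(A).\tag{2}$$

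To see this, clamp both coordinates $q,r$ of a given curve to $[\epsilon,1-\epsilon]$. This loses at most $2T\sqrt\epsilon$ and gives a causal curve with end points in $K\setminus\{A,B\}$. On an excursion with $x>X$, concavity of $\sqrt{1-x'^2}$ in $x'$ gives

$$\int\left(\sqrt{1-x'^2}-\sqrt{1-X'^2}\right)dt\le-\int\psi\,(x-X)'\,dt=\int(x-X)\,d\psi\le0,$$

since $\psi=X'/\sqrt{1-X'^2}$ is nonincreasing. Each excursion can therefore be replaced by an arc of the border. Integrating $du$ and letting $\epsilon\to0$ proves Eq. (2).

Lower bounds come from rays. In $(t,x)$ components, put $\mathbf e_\theta=(\cosh\theta,\sinh\theta)$ and $\mathbf n_\theta=(\sinh\theta,\cosh\theta)$. A *ray chart* is a continuous map $\gamma(u,v)$ on $[0,\lambda/2]\times[0,V]$, locally Lipschitz for $u>0$, such that

$$d\gamma=\mathbf e_\theta\,\frac{du}{\tau_*}-\mathbf n_\theta\,\frac{dv}{m}\tag{3}$$

almost everywhere, and the following conditions hold.

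- For $u>0$, the rapidity $\theta\ge0$ is continuous and $\ln m$ is locally bounded. The index $\tau_*\in[1,T]$ is continuous apart from finitely many lines $u=\text{const}$.
- The side $u=0$ is mapped to $A$, the side $u=\lambda/2$ into $t=1/2$, and the side $v=V$ into $x=0$.
- On the side $v=0$, we have $\tau_*=T$ and $\theta$ is nonincreasing.

Each ray $v=\text{const}$ is a time-like graph over $t$. At fixed $t$, Eq. (3) gives $\partial x/\partial v=-1/(m\cosh\theta)<0$. Hence, away from $A$, the chart is a locally bi-Lipschitz bijection onto a quarter of a set $K$ as above.

Put $\tau_*=T$ outside $K$. Extend $u$ evenly in $x$ and by $u(1-t,x)=\lambda-u(t,x)$. Along causal curves,

$$du=\tau_*(\cosh\theta\,dt-\sinh\theta\,dx)\ge\tau_*\,ds,$$

with equality along the rays. Thus $\ell(\tau_*)=\lambda$ by Eq. (2). The area element satisfies $m\,dt\,dx=ds\,dv$, with $ds$ measured along the rays. Integrating over the rays on both sides of the axis gives, for any policy,

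$$\int_K m\,(\tau-\tau_*)\,dt\,dx\le2V\,[\ell(\tau)-\lambda].\tag{4}$$

We now construct the optimal lens for two groups. Let $h=c/2$, $V=h$ and $\lambda=\lambda_c$. For $0<u\le h$, set

$$\gamma=u\,\mathbf e_\theta+\kappa\,(u-v)_+\,\mathbf n_\theta,\qquad \theta=\kappa\ln\frac{h}{\max(u,v)}.\tag{5}$$

Since $\kappa<1$, this tends uniformly to $A$ as $u\to0$. Differentiation gives Eq. (3) with

$$\frac1{\tau_*}=1-\kappa^2\left(1-\frac vu\right)_+,\qquad m=\frac1\kappa\max\left(1,\frac vu\right).\tag{6}$$

For $h<u\le\lambda_c/2$, continue with $\gamma=(h+(u-h)/T,\ \kappa(h-v))$, so that $\theta=0$, $\tau_*=T$ and $m=1/\kappa$.

This is a ray chart, and we call $\tau_*$ the *graded lens*. It has a purely fast core $u<v$. Beside the core, the index rises from 1 to $T$ along straight wave fronts.

*Maximal number of slow passengers.—* The local fast fraction is $(T-\tau_*)/(T-1)$, and $dt\,dx=du\,dv/(m\tau_*)$. By Eq. (6), the graded lens has total fast fraction

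$$8\kappa\int_0^h\!\!\int_0^h\min\left(\frac uv,\frac vu\right)du\,dv=\kappa c^2 .$$

Now consider any policy $\tau$. Inside the core, $m>1/\kappa$ and $\tau\ge1=\tau_*$. In the rest of $K$, $m=1/\kappa$. Outside $K$, $\tau\le T=\tau_*$. Equation (4) therefore gives

$$\frac1\kappa\int(\tau-\tau_*)\,dt\,dx\le\int_Km\,(\tau-\tau_*)\,dt\,dx\le c\,[\ell(\tau)-\lambda_c],\tag{7}$$

where the first integral is over the whole square. This proves the bound in Theorem 1(a).

Suppose that $\ell(\tau)\le\lambda_c$ and that the fast fraction equals $\kappa c^2$. Then Eq. (7) consists of equalities. Hence $\tau=\tau_*$ almost everywhere in the cores and outside $K$, and almost every ray has $\int\tau\,ds=\lambda_c$.

Put $\phi=\tau/\tau_*$ on one side of the axis. Take smooth functions $\eta(u)$ and $\chi(v)\ge0$ with compact support in $(0,\lambda_c)$ and $(0,h)$. For small $\epsilon$, the curves $u\mapsto\gamma(u,v+\epsilon\eta(u))$ are time-like. The integral of their proper times against $\chi(v)\,dv$ is

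$$\iint\chi(v-\epsilon\eta(u))\,\phi(u,v)\,du\,dv+O(\epsilon^2).$$

This is maximal at $\epsilon=0$, so $\iint\chi'\eta\,\phi\,du\,dv=0$. Thus $\phi$ depends on $u$ alone. The cores force $\phi=1$ for $u<h$ and for $u>\lambda_c-h$. In between, $\phi\le1$, and $\int\phi\,du=\lambda_c$ forces equality. Hence $\tau=\tau_*$ almost everywhere, which completes part (a).

For comparison, we compute the area of the lens in [6]. Its border is $hR(\theta)\mathbf e_\theta$, where

$$R(\theta)=\frac{T-1}{T\cosh\theta-1}\tag{8}$$

as long as $\cosh\theta\le T$. Beyond that point, $R$ decays exponentially at the rate $T/\sqrt{T^2-1}$. The area is

$$c^2\int_0^\infty R^2\,d\theta=c^2\,\frac{\sqrt{T^2-1}}{(T+1)^2}\left(T+\frac\pi2+\frac1{2T}\right)>\kappa c^2\,\frac{2T+1}{2\sqrt{T(T+1)}}>\kappa c^2,$$

where the first inequality uses $\pi>3$. Together with part (b), this refutes the conjecture for every $T>1$. For large $T$, the limiting hidden fraction is larger by the factor $1/(4-\pi)\approx1.16$.

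*Layered lenses.—* In a random mixture, a chain can seek out the slow passengers. To prove part (b), we therefore replace the graded zone by slow layers, each of which turns the rays through a small rapidity $\delta$. In this section lengths are measured in units of $h$.

Choose $1/(2T+1)<\mu<1$ and define $\delta>0$ and $W$ by

$$\cosh\delta=1+\frac{(T-1)(1-\mu)^2}{\mu(\mu+2T-1)},\qquad W=\frac{\mu\sinh\delta}{1-\mu\cosh\delta}=\kappa\sqrt{1-\frac{1-\mu}{T(1+\mu)}} .$$

Then $\cosh\delta<T$. Also $\mu e^\delta<1$, because $0<W<1$. Let $G(t,x)=\mu(t\,\mathbf e_\delta+x\,\mathbf n_\delta)$, a boost combined with a contraction. Put $I_j=G^j(1,0)$ and $O_j=G^j(1,W)$.

The parameters are chosen so that $O_1=(1-(1-\mu)/T,\ W)$. Thus $O_j-O_{j+1}$ points along $\mathbf e_{j\delta}$, and $O_j\to A$. The points $A,I_0,O_0,O_1,\dots$ are therefore the vertices of a convex region $K_0$.

The point $I_1$ lies inside $K_0$, since it has smaller $t$ and smaller $x/t$ than $O_1$. The broken line $AI_1O_1$ splits $K_0$ into $GK_0$ and the pentagon $Q=AI_0O_0O_1I_1$. Hence the pentagons $G^jQ$ tile $K_0$.

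On $Q$, consider a fast wave and a slow wave,

$$F=\min_{0\le\theta\le\delta}(t\cosh\theta-x\sinh\theta),\qquad S=1-T(1-t).$$

Here $F=\sqrt{t^2-x^2}$ for $x\le t\tanh\delta$, and $F$ is linear beyond that line. We have $\partial_t(S-F)\ge T-\cosh\delta>0$ and $\partial_x(S-F)\ge0$. So the interface $F=S$ is a decreasing graph $t=t_0(x)$ from $I_0$ to $O_1$. It consists of the oval (8) for $0\le\theta\le\delta$, followed by a straight segment.

The first slow layer is $\{t_0(x)\le t\le1,\ 0\le x\le W\}$. The slow set consists of this layer, its images under all $G^j$, and the closure of the part of the quarter outside $K_0$.

Define $u=\max(F,S)$ on $Q$ and $u(Gz)=\mu u(z)$. For $t\ge1$ and $x\le W$, put $u=S$. These definitions agree on common edges. Indeed, $u=\sqrt{t^2-x^2}$ on $AI_0$ and $AI_1$, while $u=1$ on $I_0O_0$ and $u=\mu$ on $I_1O_1$.

Along causal curves, $du\ge ds$ in the fast pieces and $du\ge T\,ds$ in the closed slow pieces. In the original units, $u=\lambda_c/2$ on $t=1/2$. After reflection, Eq. (2) gives $\ell\le\lambda_c$.

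Now follow a ray that leaves $A$ with rapidity in $[j\delta,(j+1)\delta)$. It meets the oval of layer $j$ and continues in the direction $\mathbf e_{j\delta}$. This is Snell's law, since the two waves agree along the interface. The ray leaves the layer normally through $I_jO_j$. The straight faces of layers $j-1,\dots,0$ then each reduce its rapidity by $\delta$, and by symmetry it ends at $B$. Throughout, $du=\tau\,ds$. Thus every time-like ray from $A$ has proper time $\lambda_c$. In contrast to [6], no ray has to be guided along a border.

The fast part of $Q$ is the sector under the oval together with the triangle with vertices $I_1$, $R(\delta)\mathbf e_\delta$ and $O_1$. Summing over the pentagons, the area of the lens is

$$\frac{c^2}{1-\mu^2}\left[\int_0^\delta R^2\,d\theta+\mu W\big(R(\delta)-\mu\big)\right].\tag{9}$$

As $\mu\to1$, we have $\delta\sim\kappa(1-\mu)$, $W\to\kappa$ and $R=1-O(\delta^2)$ on $[0,\delta]$. Hence the area tends to $\kappa c^2$. Coarse layers already help: for $T=2$, $c=1$ and $\mu=1/2$, Eq. (9) leaves room for 28.2% slow passengers.

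*Convergence of the boarding time.—* We return to the random queue, with any number of groups. Let $\Lambda(\mathbf p)$ be the infimum of $\ell(\tau)$ over policies with fractions $\mathbf p$. Since $\ell$ is convex in $\tau$, the function $\Lambda$ is convex. It is therefore continuous where all $p_i>0$. For such $\mathbf p$ we show that

$$\lim_{N\to\infty}\inf_\pi\frac{\langle L_N\rangle}{2\sqrt N}=\Lambda(\mathbf p),\tag{10}$$

whether the infimum is over all policies or over sharp ones.

We use one known result [13,14]. The largest number of passengers in a chain inside a rectangle $E$, divided by $2\sqrt N$, converges in $L^1$ to $\sqrt{|E|}$. Here rectangles have sides parallel to the $q,r$ axes, and $|E|$ is measured by $dq\,dr$.

Let $\xi$ be a random point with a smooth density of compact support in the open square. Put $z_\xi=(1-\epsilon)z+\epsilon\xi$, and write $\tilde f(z)$ for the average of $f(z_\xi)$. For bounded measurable $f$, this is smooth, with derivatives bounded in terms of $\epsilon$ and $\sup|f|$. The fractions of a smoothed policy $\tilde\pi$ are at most $p_i/(1-\epsilon)^2$, so they equal $\mathbf p+O(\epsilon)$.

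For the lower bound, take any sequence of policies $\pi^N$ with fractions $\mathbf p$. Every subsequence has a further subsequence along which $\tilde\pi^N$ converges uniformly. Let $\hat\tau$ be the index of the limit. A fine subdivision of a nearly maximal curve gives consecutive rectangles $E_k$ with

$$\sum_k\sqrt{|E_k|}\,\min_{E_k}\hat\tau\ge\ell(\hat\tau)-\epsilon .$$

In the image of each $E_k$ under $z\mapsto z_\xi$, select a chain with the most passengers. Ignore their groups and break ties lexicographically. The selected chains join to form one chain.

When pulled back to $E_k$, the selected chain has a law that does not depend on $\xi$. Averaging over $\xi$ and over the groups therefore gives a member at $z$ the weight $\tilde\tau^N(z)$. Along the subsequence,

$$\liminf\frac{\langle L_N\rangle}{2\sqrt N}\ge(1-\epsilon)\left[\Lambda(\mathbf p+O(\epsilon))-\epsilon\right].$$

Letting $\epsilon\to0$ gives the lower bound in Eq. (10).

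For the upper bound, suppose first that a fixed sharp policy has $\tau\le w$ with $w$ continuous. The standard block argument [2,15] gives

$$\limsup\frac{\langle L_N\rangle}{2\sqrt N}\le\ell(w).\tag{11}$$

Indeed, cut the square into $\nu$ columns and $\nu^2$ rows. Every chain is covered by the $\nu$ rectangles spanned by the edges of a causal grid polygon, each enlarged by one row. There are finitely many such rectangles, so it suffices to bound $\sum\sqrt{|E|}\max_Ew$. The extra rows contribute $O(\nu^{-1/2})$. Rectangles higher than $\nu^{-1/2}$ contribute $O(\nu^{-1/4})$, by the Cauchy–Schwarz inequality. The others contribute at most $\ell(w)+o(1)$ as $\nu\to\infty$.

A layered lens has a closed slow set, so its index is a decreasing limit of continuous functions $w$. Each functional $\int w\,ds$ is upper semicontinuous on the compact space of causal curves. Hence the maxima $\ell(w)$ decrease to $\lambda_c$, and Eq. (11) completes Theorem 1(b).

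Next we convert an arbitrary policy into layers. Let $U(z)$ be the supremum of $\int\tau\,ds$ from $A$ to $z$. It is monotone in $q$ and $r$, hence Lebesgue measurable. The smooth function $Y=\tilde U/(1-\epsilon)+\epsilon t$ satisfies $dY\ge\tilde\tau\,ds+\epsilon\,dt$ along causal curves.

Let $\sigma(z,y)$ have period 1 in $y$, and take the values $\tau_i$ on consecutive intervals of lengths $\tilde\pi_i(z)$. Choose a smooth periodic $w\ge\sigma$ whose mean over $y$ obeys $\bar w\le(1+\epsilon)\tilde\tau$. Set

$$Y_k=Y+\frac1k\int_0^{kY}\left(\frac{w(z,y)}{\bar w(z)}-1\right)dy,\qquad w_k(z)=w(z,kY(z)).$$

Then $dY_k=(w_k/\bar w)\,dY+O(1/k)\,dt\ge w_k\,ds/(1+\epsilon)$ for large $k$. Hence $\ell(w_k)\le\ell(\tau)+O(\epsilon)$.

The continuous function $w_k$ dominates the sharp policy $\sigma(z,kY(z))$, so Eq. (11) applies. The fractions of this policy tend to those of $\tilde\pi$ as $k\to\infty$, because $\partial_tY>0$. To restore $\mathbf p$ exactly, compress the policy into $q\le1-O(\epsilon)$ and put the missing passengers in the remaining strip. This adds $O(\sqrt{\epsilon N})$ to $\langle L_N\rangle$, and Eq. (10) follows.

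Finally, take two groups with slow fraction $p$. If $p\ge1-\kappa$, choose $c$ with $\kappa c^2=1-p$. Equation (7) and the graded lens give $\Lambda=\lambda_c$. If $p<1-\kappa$, mixing the critical graded lens with the all-fast policy gives $\Lambda=1$. This proves Theorem 1(c).

*Extensions.—* The same method solves the problem for several groups. For $1\le i\le n$, put $\Delta_i=\tau_i-\tau_{i-1}$. Given weights $m_1>\dots>m_n>m_{n+1}=0$, define

$$J_m(\mathbf p)=\sum_{i=1}^n m_i\Delta_i\,(p_0+\dots+p_{i-1}),\qquad D=\operatorname{diag}\left(\frac{m_i}{\Delta_i}\right),\qquad C_{ij}=\sum_{k=\max(i,j)}^n\frac{m_k-m_{k+1}}{\tau_k}.$$

Both matrices are positive definite. Let $H_m$ be their geometric mean [16], the unique positive definite solution of $HC^{-1}H=D$.

**Theorem 2.** *For groups with clearing times $1=\tau_0<\dots<\tau_n=T$ and positive fractions $\mathbf p$, the optimal asymptotic boarding time in Eq. (10) is*

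$$\Lambda(\mathbf p)=T-\inf_m\ \max\left\{\sum_i\alpha_i:\ \alpha_i\le\Delta_i,\ \ \alpha^{\top}H_m\alpha\le J_m(\mathbf p)\right\}.\tag{12}$$

For $n=1$, we have $H_m=m_1/\sqrt{T(T-1)}$, and Eq. (12) reduces to Eq. (1). The proof is given in the Appendix.

Our results concern the leading order for thin passengers. They do not settle the variance reduction seen in the simulations of [6], the best number of layers at finite $N$, or the case of a congested aisle.

*Appendix: Lenses for several groups.—* Fix the weights $m_i$ and a time $\lambda\in[1,T)$. We first prove that

$$\min_{\ell(\tau)\le\lambda}J_m=M_m(\lambda):=\min\left\{\alpha^\top H_m\alpha:\ \alpha_i\le\Delta_i,\ \sum_i\alpha_i=T-\lambda\right\},\tag{13}$$

where the first minimum is over policies with arbitrary fractions.

As in the classical hodograph method, we take the rapidity $\theta\ge0$ as the independent variable. Consider the linear system

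$$\beta_iu_i'=v_{i+1}-v_i,\qquad\zeta_iv_i'=u_{i-1}-u_i\qquad(1\le i\le n).\tag{14}$$

Here $u_0=v_{n+1}=0$, and the positive coefficients are

$$\beta_i=m_i\left(\frac1{\tau_{i-1}}-\frac1{\tau_i}\right),\qquad \zeta_i=\tau_{i-1}\left(\frac1{m_i}-\frac1{m_{i-1}}\right),\qquad\frac1{m_0}:=0 .$$

Put $a_i=\sum_{k\le i}(u_k-u_{k-1})/\tau_{k-1}$ and $b_i=\sum_{k\le i}(v_k-v_{k+1})/m_k$. Induction on $i$ gives

$$a_i'+b_{i-1}=\frac{u_i'}{\tau_{i-1}},\quad a_i'+b_i=\frac{u_i'}{\tau_i},\quad b_{i-1}'+a_i=-\frac{v_i'}{m_i},\quad b_i'+a_i=-\frac{v_{i+1}'}{m_i}.\tag{15}$$

(i) *Decreasing solutions.* Fix $1\le j\le n$. With $f_0=0$, let $f$ be the unique minimizer in $H^1(0,\infty)^n$ of

$$\int_0^\infty\sum_i\left[\beta_if_i'^2+(f_i-f_{i-1})^2/\zeta_i\right]d\theta$$

subject to $f_j(0)=1$ and $f_i(0)=0$ for $i<j$. It is a finite sum of decaying real exponentials, and $f_i'(0)=0$ for $i>j$. Truncation to $[0,1]$ does not raise the integral. Hence $0\le f_i\le1$ and $f_j'(0)\le0$.

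Put $g_i=-\sum_{k\ge i}\beta_kf_k'$. By the Euler equations, $(f,g)$ solves Eq. (14). Moreover, $g_j(0)\ge0$, $g_i(0)=0$ for $i>j$, and $g_i'(0)=0$ for $i<j$. Thus $g$ is the unique minimizer of $\int\sum_i[\zeta_ig_i'^2+(g_i-g_{i+1})^2/\beta_i]\,d\theta$ for its given values $g_i(0)$, $i\ge j$. Truncation gives $g\ge0$.

If some $f_i$ vanished at a point $\theta>0$, then $f_i''\ge0$ there, and the Euler equation would force its neighbors to vanish too. Then $f=f'=0$ at that point, so $f\equiv0$, which is impossible. The same argument applies to $g$.

Hence $u_i=\int_\theta^\infty f_i$ and $v_i=\int_\theta^\infty g_i$ solve Eq. (14) and decrease strictly to zero. For $\theta>0$, the $u_i$ increase with $i$ and the $v_i$ decrease with $i$. At $\theta=0$, we have $v_1=\dots=v_j$ and $u_j=\dots=u_n$. Scale this solution so that $a_n(0)=1/2$, and call it $Z_j$. Put $Z_{n+1}=0$.

Every nonzero convex combination of $Z_j$ and $Z_{j+1}$ satisfies

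$$b_i(0)=0\ \ (i<j),\qquad a_i(0)\le\tfrac12\ \ (i\le j),\qquad a_i(0)=\tfrac12\ \ (i>j).\tag{16}$$

Put $\alpha_i=2\Delta_ia_i$. Along the path $Z_1,\dots,Z_{n+1}$, the sum $\sum_i\alpha_i(0)$ moves continuously from $T-1$ to 0. We choose a combination for which it equals $T-\lambda$. Summation by parts then gives $\lambda/2=u_j(0)+\tau_j(\tfrac12-a_j(0))$.

This solution decays faster than $e^{-\theta}$. By Eq. (15), the positive function $e^\theta(a_n+b_n)$ has derivative $e^\theta u_n'/T<0$. So $e^\theta u_n'$ is integrable, and all decay rates in $u_n$ exceed 1. By Eq. (14), every other unknown is a linear combination of $u_n$ and its derivatives.

(ii) *The ray chart.* For each $\theta$, draw a staircase in the $(u,v)$ plane. Its *treads* are $v=v_i$, $u_{i-1}\le u\le u_i$, and its *risers* are $u=u_i$, $v_{i+1}\le v\le v_i$. The staircases are strictly nested and shrink to the origin. Define

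$$\gamma=\left(a_{i-1}+\frac{u-u_{i-1}}{\tau_{i-1}}\right)\mathbf e_\theta+b_{i-1}\mathbf n_\theta\quad\text{on tread } i,$$

$$\gamma=a_i\mathbf e_\theta+\left(b_{i-1}+\frac{v_i-v}{m_i}\right)\mathbf n_\theta\quad\text{on riser } i.$$

Equation (15) gives Eq. (3). On tread $i$, we have $\tau_*=\tau_{i-1}$, and $1/m$ runs linearly from $1/m_{i-1}$ to $1/m_i$. On riser $i$, we have $m=m_i$, and $1/\tau_*$ runs linearly from $1/\tau_{i-1}$ to $1/\tau_i$.

By Eq. (16), the staircases fill $[0,\lambda/2]\times[0,v_1(0)]$ except for the corner $u>u_j(0)$, $v\ge v_{j+1}(0)$. There we continue $\gamma$ affinely, with $\theta=0$, $\tau_*=\tau_j$ and $m=m_j$. The decay proved in (i) gives continuity at the origin. Thus $\gamma$ is a ray chart and $\ell(\tau_*)=\lambda$. We realize $\tau_*$ by a policy that mixes only adjacent groups.

Let $\Phi$ be the convex function on $[1,T]$ with $\Phi(T)=0$ and slope $-m_i$ on $(\tau_{i-1},\tau_i)$. Then $J_m=\sum_ip_i\Phi(\tau_i)$, and $-m$ is a subgradient of $\Phi$ at $\tau_*$ throughout $K$. For a policy with $\ell\le\lambda$, Jensen's inequality and Eq. (4) give

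$$J_m\ge\int\Phi(\tau)\,dq\,dr\ge\int\Phi(\tau_*)\,dq\,dr-\int_Km(\tau-\tau_*)\,dq\,dr\ge\int\Phi(\tau_*)\,dq\,dr .$$

Our policy gives equality.

(iii) *The minimal value.* Put $y_i=2(v_i+m_ib_{i-1})$. The definitions and Eq. (15) give

$$y_i=2\sum_{k\ge i}(m_k-m_{k+1})b_k,\qquad 2\tau_kb_k=-\sum_{i\le k}\alpha_i',\qquad y'=-D\alpha .$$

Hence $y=-C\alpha'$ and $(y-H_m\alpha)'=H_mC^{-1}(y-H_m\alpha)$. The eigenvalues of $H_mC^{-1}$ are positive, so decay forces $y=H_m\alpha$.

For $\tau_{i-1}<\sigma<\tau_i$, put $b=u_i'/\sigma-a_i'$. By Eq. (16), the set $\{\tau_*<\sigma\}$ in the quarter is bounded by the axis, a segment of $t=a_i(0)$, and the curve $a_i\mathbf e_\theta+b\,\mathbf n_\theta$. Green's formula gives its area as

$$\frac12\int_0^\infty(a_i^2-2a_i'b-b^2)\,d\theta=\frac12\int_0^\infty\left[a_i^2+\partial_\sigma(\sigma b^2)\right]d\theta .$$

Multiply by $8m_i$, integrate over $\sigma$ and sum over $i$. The result is

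$$\int\Phi(\tau_*)\,dq\,dr=\int_0^\infty\left(\alpha^\top D\alpha+\alpha'^\top C\alpha'\right)d\theta=-\int_0^\infty(\alpha^\top y)'\,d\theta=\alpha(0)^\top H_m\,\alpha(0).$$

At $\theta=0$, Eq. (16) gives $y_1=\dots=y_j$, while $y_i\le y_1$ and $\alpha_i=\Delta_i$ for $i>j$. Every competitor $\hat\alpha$ in the definition of $M_m(\lambda)$ therefore satisfies

$$y^\top(\hat\alpha-\alpha)=\sum_{i>j}(y_i-y_1)(\hat\alpha_i-\Delta_i)\ge0 .$$

Since $y=H_m\alpha$, the vector $\alpha(0)$ is the minimizer. This proves Eq. (13).

(iv) *Elimination of the weights.* If $\Lambda(\mathbf p)<\lambda$, then Eq. (13) gives $M_m(\lambda)\le J_m(\mathbf p)$ for all weights. We show that these inequalities in turn imply $\Lambda(\mathbf p)\le\lambda$.

Let $\mathcal F$ be the closure of the set of fraction vectors of policies with $\ell\le\lambda$. It is compact and convex. By Eq. (13) and continuity, $\min_{\mathcal F}J_m\le J_m(\mathbf p)$ whenever $1\ge m_1\ge\dots\ge m_n\ge0$. The minimax theorem gives a single $\mathbf p'\in\mathcal F$ with $J_m(\mathbf p')\le J_m(\mathbf p)$ for all these weights.

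Thus every convex nonincreasing function of the clearing time has no larger mean under $\mathbf p'$ than under $\mathbf p$. By Strassen's theorem [17], this implies that there is a stochastic matrix $\Gamma$ with $\mathbf p'\Gamma=\mathbf p$ and $\sum_k\Gamma_{ik}\tau_k\le\tau_i$ for all $i$. Replacing a policy $\pi$ by $\pi\Gamma$ does not raise its index. Hence $\mathbf p\in\mathcal F$, and continuity of $\Lambda$ gives $\Lambda(\mathbf p)\le\lambda$.

Finally, the set of vectors $\alpha$ in Eq. (12) is convex and contains 0. So $M_m(\lambda)\le J_m(\mathbf p)$ holds exactly when the maximum in Eq. (12) is at least $T-\lambda$. Both sides of Eq. (12) lie in $[1,T]$, and $\lambda\in[1,T)$ was arbitrary. This proves Theorem 2.

---

[1] E. Bachmat, D. Berend, L. Sapir, S. Skiena, and N. Stolyarov, Analysis of aeroplane boarding via spacetime geometry and random matrix theory, J. Phys. A **39**, L453 (2006).

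[2] E. Bachmat, *Mathematical Adventures in Performance Analysis* (Springer, Cham, 2014), Chap. 3.

[3] S. Erland, J. Kaupužs, V. Frette, R. Pugatch, and E. Bachmat, Lorentzian-geometry-based analysis of airplane boarding policies highlights "slow passengers first" as better, Phys. Rev. E **100**, 062313 (2019).

[4] S. Erland, J. Kaupužs, A. Steiner, and E. Bachmat, Lorentzian geometry and variability reduction in airplane boarding, Phys. Rev. E **103**, 062310 (2021).

[5] S. Erland, E. Bachmat, and A. Steiner, Let the fast passengers wait, Eur. J. Oper. Res. **317** (2024).

[6] E. Bachmat, S. Erland, V. Frette, and J. Kaupužs, Lenses in Minkowski space optimize queues by hiding bottleneck units, arXiv:2306.08307 (2023).

[7] E. Bachmat and S. Erland, Performance analysis, optimization and optics, ACM SIGMETRICS Perform. Eval. Rev. **48**, 12 (2020).

[8] E. M. Renzi, S. Yves, S. Erland, D. Strickland, E. Bachmat, and A. Alù, Minkowski-space modeling of hyperbolic lenses, arXiv:2603.14166 (2026).

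[9] L. V. Ahlfors, *Conformal Invariants* (McGraw-Hill, New York, 1973), Chap. 4.

[10] R. K. Luneburg, *Mathematical Theory of Optics* (University of California Press, Berkeley, 1964).

[11] R. V. Kohn and G. Strang, Optimal design and relaxation of variational problems, I, Commun. Pure Appl. Math. **39**, 113 (1986).

[12] G. Buttazzo, A. Davini, I. Fragalà, and F. Macià, Optimal Riemannian distances preventing mass transfer, J. Reine Angew. Math. **575**, 157 (2004).

[13] A. M. Vershik and S. V. Kerov, Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux, Sov. Math. Dokl. **18**, 527 (1977).

[14] B. F. Logan and L. A. Shepp, A variational problem for random Young tableaux, Adv. Math. **26**, 206 (1977).

[15] J.-D. Deuschel and O. Zeitouni, Limiting curves for i.i.d. records, Ann. Probab. **23**, 852 (1995).

[16] W. Pusz and S. L. Woronowicz, Functional calculus for sesquilinear forms and the purification map, Rep. Math. Phys. **8**, 159 (1975).

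[17] V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. **36**, 423 (1965).
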